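# Kernel Regression Below the Matrix Completion Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel regression on $n$ points can be made cheaper by evaluating only $\Delta$ entries in each row of the kernel matrix. For a kernel of rank $r$, the known guarantees need $\Delta\gtrsim r$, which is roughly enough to reconstruct the whole matrix. We determine what can be learned when $1\ll\Delta\ll r$. For Gaussian data and any nearly regular pattern of evaluations, we give an asymptotically exact formula for the smallest prediction error of any algorithm, and we approach it in time linear in the number of evaluations. The formula is a staircase: between its transition points, the observed entries are worth exactly $\lceil\log(n/r)/\log(r/\Delta)\rceil$ steps of conjugate gradients on the full problem. We also find the exact minimax error of kernel ridge regression from random entries, which is attained by a first-order method with independently sparsified kernels. The lower bounds are information-theoretic. They rest on a sharp bound for the Fisher information of a partially observed Wishart matrix.

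## 1 Introduction

Given examples $\{x_i,y_i\}_{1\le i\le n}$ with kernel matrix $K$, kernel ridge regression solves

$$\mathrm{Opt}=\min_{u\in\mathbb R^n}L(u),\qquad L(u)=\|y-Ku\|^2+n\lambda\langle u,Ku\rangle, \tag{1}$$

and predicts $\sum_iu_iK_{0i}$ at a new point $x_0$. One way to avoid computing all $n^2$ entries is to sample columns [Bac13, MM17]. Another is to evaluate a few entries in every row, either at random [AMS01, CL17] or in diagonal blocks [ZDW15].

Hakim Javadi and Deshpande [HD14] proposed running gradient descent on (1) with each occurrence of $K$ replaced by an independent sparsification. They analyze rank-$r$ kernels at sampling rates $p\ge Cr/n$. They ask for the optimal convergence of this approach, and for a better understanding of products of sparsified matrices. Behind both lies a more basic question: how well can any algorithm do from a given sparse set of entries?

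Slightly above the rate $r/n$, an incoherent kernel can be reconstructed exactly; see [KMO10, KLL+23] and the order-optimal bound of [Har26]. Well below this rate there are far fewer observations than parameters, and a sparsification can differ from $K$ by much more than $\|K\|$. Some other estimation tasks remain possible without completion [CLV23]. For regression, the known lower bounds [CMS15, FWY19] give the order of the total number of evaluations on specially constructed instances. To our knowledge, the best achievable error below the completion threshold has not been determined.

We determine it here. Accurate regression is possible from a vanishing fraction of the entries that completion needs. However, those entries support only a limited number of multiplications by $K$. No algorithm, whatever its running time, does better than the best Krylov method with that many steps. The optimality of Krylov methods is classical when $K$ is accessed through matrix-vector products [Nem92]. In our setting the algorithm sees exact entries and may process them in any way.

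## 2 Algorithm and main results

We use two versions of one method. The first is for random patterns and follows the idea of [HD14]. Let $K_1,K_2,\dots$ be independent sparsifications of $K$. Each keeps the diagonal, and keeps every off-diagonal entry independently with probability $p'$, multiplied by $1/p'$. Given a polynomial $q(z)=\sum_{t<k}q_tz^t$, compute

$$v_0=y,\qquad v_t=\frac1nK_tv_{t-1},\qquad \hat u=\frac1n\sum_{t<k}q_tv_t. \tag{2}$$

The second version applies to a fixed pattern. Let $\Omega$ be the simple graph of evaluated pairs on $[n]$. Let $T\subseteq[n]$ be the set of $m\ge1$ training points against which $x_0$ is evaluated; usually $m=n$. Color $[n]$ with $J$ colors, and let $\mathcal P_t$ be the set of walks $(i_0,\dots,i_t)$ in $\Omega$ that start in $T$ and have distinct colors. Set

$$f_t=\frac1{|\mathcal P_t|}\sum_{\mathcal P_t}K_{0i_0}K_{i_0i_1}\cdots K_{i_{t-1}i_t}\,y_{i_t},\qquad \hat f=\sum_{t\le k}c_tf_t. \tag{3}$$

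This predictor has the usual form $\sum_iu_iK_{0i}$. Extend the walks one edge at a time, keeping one partial sum for each vertex and each set of colors used. This computes $u$ in $O(n+|\Omega|)$ operations for fixed $J$.

Our first result concerns Gaussian data with the linear kernel, the setting of the simulations in [HD14], with a general covariance. All limits are taken as $r\to\infty$, and $n,m,\Omega$ depend on $r$.

**Assumption A.** The points $x_0,\dots,x_n$ are independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^r$, and $K_{ij}=\langle x_i,x_j\rangle$. The labels are $y_i=\langle\theta,x_i\rangle+\sigma\varepsilon_i$, with independent standard normal $\varepsilon_i$ and fixed $\sigma\ge0$. In some orthonormal basis $\Sigma=\operatorname{diag}(z_1,\dots,z_r)$ with $z_a\in(0,1]$, and:

1. The vector $\beta=\Sigma^{1/2}\theta$ satisfies $\|\beta\|=1$ and $\max_a|\beta_a|\to0$.
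2. The measures $\sum_a\beta_a^2\delta_{z_a}$ and $\frac1r\sum_a\delta_{z_a}$ converge weakly to probability measures $\mu$ and $\nu$ on $(0,1]$.
3. If $\nu$ has finite support, then every $z_a$ belongs to that support.

A *predictor* is any measurable function $f$ of the labels, the diagonal $(K_{ii})_{0\le i\le n}$, the entries $(K_{ij})_{\{i,j\}\in\Omega}$ and the entries $(K_{0i})_{i\in T}$. It may depend on $\Sigma$ and $\theta$.

Fix $\lambda\ge0$ and put $\varphi(z)=z/(z+\lambda)$. Then $\theta_\lambda=\varphi(\Sigma)\theta$ is the population ridge solution. Define

$$R_{\rm opt}=\inf_f\ \mathbb E\big(f-\langle\theta_\lambda,x_0\rangle\big)^2 .$$

For $\lambda=0$ this is the smallest possible excess risk. We write $\|w\|_\Sigma^2=\langle w,\Sigma w\rangle$, $s^2=1+\sigma^2$ and $\tau=\operatorname{tr}\Sigma^2$. Note that $\tau\asymp r$.

**Theorem 1.** *Under Assumption A, suppose that all degrees of $\Omega$ are $(1+o(1))\Delta$, where $\Delta\to\infty$ and $\Delta=o(r)$. Then $R_{\rm opt}=R^*+o(1)$, where*

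$$R^*=\inf_{c}\Big\{\Big\|\theta_\lambda-\sum_{t\ge0}c_t\Sigma^{t+1}\theta\Big\|_\Sigma^2+\sum_{t\ge0}\frac{c_t^2}{\rho_t}\Big\},\qquad \rho_t=\frac{m\Delta^t}{s^2\tau^{t+1}}, \tag{4}$$

*and the infimum is over finite sequences. The lower bound $R_{\rm opt}\ge R^*-o(1)$ needs only that all degrees are at most $(1+o(1))\Delta$.*

*For every $\epsilon>0$, the predictor (3), with suitable coefficients and coloring and with $k,J$ independent of $r$, has risk at most $R^*+\epsilon+o(1)$. It uses $O(n\Delta)$ operations.*

The second result makes no distributional assumption. Fix $z_*\in[0,1)$ with $z_*+\lambda>0$. Let $\mathcal K$ be the class of positive semidefinite $n\times n$ matrices of rank at most $r$ such that $K_{ii}\le r$ for all $i$ and the nonzero eigenvalues of $K/n$ lie in $[z_*,1]$.

**Theorem 2.** *Suppose that an algorithm sees $y$, the diagonal of $K$, and each off-diagonal pair independently with probability $p=\Delta/n$, where $\log n\ll\Delta\ll r$. Let $k\ge1$ be a fixed integer such that*

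$$\frac nr\Big(\frac\Delta r\Big)^{k-1}\to\infty,\qquad \frac nr\Big(\frac\Delta r\Big)^{k}\to0 .$$

*Then, with the infimum over all randomized algorithms,*

$$\inf_{\hat u}\ \sup_{K\in\mathcal K,\ y\ne0}\frac{\mathbb E L(\hat u)-\mathrm{Opt}}{\|y\|^2}\ \longrightarrow\ e_k:=\min_{\deg q<k}\ \max_{z\in[z_*,1]}\ \frac z{z+\lambda}\big(1-(z+\lambda)q(z)\big)^2 .$$

*The limit is attained by (2) in $O(n\Delta)$ expected operations.*

**Remark 2.1.** Since $\rho_{t+1}/\rho_t\to0$, every coefficient in (4) except at most one is asymptotically either free or forced to vanish. Take $m=n=r^{1+\alpha}$ and $\Delta=r^{1-\eta}$, where $\alpha>0$, $0<\eta<1$ and $\alpha/\eta$ is not an integer. Then exactly $k=\lceil\alpha/\eta\rceil$ coefficients are free. For $\lambda=0$, the optimal risk is therefore, up to $o(1)$, the error of $k$ conjugate gradient steps on the population normal equations. Formula (4) also describes each transition between two steps.

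**Remark 2.2.** For $\lambda=0$ and $z_*=1/\kappa$ we have $e_k=T_k\big(\frac{\kappa+1}{\kappa-1}\big)^{-2}$, where $T_k$ is the Chebyshev polynomial. In general $e_k$ decays geometrically. So when $n$ is polynomially larger than $r$, any fixed accuracy can be reached at a sampling rate polynomially below $r/n$. The iterates in (2) may diverge there. The method still works because the objective sees only a fraction $r/n$ of their noise.

**Remark 2.3.** The lower bounds concern patterns that are chosen independently of the data and have small degrees. A learner that may concentrate its evaluations can instead read a principal submatrix of order $O(r)$, which gives any fixed accuracy under Assumption A. Theorem 1 shows that an evenly spread pattern needs $n\Delta\gtrsim r^2$ evaluations just to improve on the first step. The optimal coefficients in (3) depend on $\Sigma$ and $\theta$, whereas those in (2) depend only on $k,\lambda,z_*$.

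The upper bounds use known devices. Kong and Valiant [KV18] used path sums like (3) to estimate the moments $\langle\theta,\Sigma^t\theta\rangle$ from a full Gram matrix. The coloring comes from [AYZ95], as applied to estimation in [HS17].

The main work is the lower bound. One would like to replace the observed Wishart entries by independent Gaussians. Brennan, Bresler and Huang [BBH21] studied when this is valid in total variation. For a random pattern it requires in particular $\Delta^3\ll r$, so it fails in much of our range. We show instead that the Fisher information of every fixed order is asymptotically no larger than in the Gaussian case, for all degrees $o(r)$. This uses vector fields and averaging over independent summands, in the spirit of [ABBN04]; see [Bob24] for higher-order Fisher information of sums in one dimension. We combine it with an exact expansion over walks and a van Trees argument [GL95].

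## 3 Examples

In this section $\lambda=0$ and $m=n$.

**A uniform spectrum.** Let $z_a=a/r$ and $\beta_a^2=1/r$. Expanding in Legendre polynomials shows that the minimum of $\int_0^1P^2$, over polynomials of degree at most $k$ with $P(0)=1$, is $(k+1)^{-2}$. For $n=r^2$, Theorem 1 gives:

| Entries per row | Limit of $R_{\rm opt}$ |
|---|---|
| $1\ll\Delta\ll r^{1/2}$ | $1/9$ |
| $r^{1/2}\ll\Delta\ll r^{2/3}$ | $1/16$ |
| $r^{2/3}\ll\Delta\ll r^{3/4}$ | $1/25$ |

Within each range, polynomially more evaluations bring no improvement in the limit.

**Finitely many eigenvalues.** If $\mu$ consists of $d$ atoms, then $R_{\rm opt}\to0$ if and only if $n\Delta^{d-1}\gg r^d$.

**Divide and conquer.** Formula (4) depends on $\Omega$ only through its degree. Disjoint blocks of size $\Delta$, as in [ZDW15], are therefore asymptotically exactly as informative as a random graph. No rule for combining the blocks can beat (4).

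**Nonlinear kernels.** Suppose that a kernel is a function of $\langle x,x'\rangle$, $\|x\|$ and $\|x'\|$, as the Gaussian kernel is. Its entries on the pattern are then functions of our observations, so the lower bound applies to it too.

**Decaying spectra.** Consider Gaussian data in $\ell^2$ with $z_a=a^{-\alpha}$ and $\beta_a^2=a^{-1-2b}$, where $\alpha>1$ and $b>0$. If all degrees are at most $\Delta$ and $n\le\Delta^{O(1)}$, then every predictor has excess risk at least $\Delta^{-2b-o(1)}$.

To see this, put $r=\lceil\Delta^{1+\epsilon}\rceil$. Reveal the label noise and all coordinates outside $(r,2r]$. After rescaling, the remaining problem satisfies Assumption A with a measure $\mu$ of infinite support, and $\rho_k\to0$ for some fixed $k$. By Theorem 1, a constant fraction of its signal variance, which is of order $r^{-2b}$, is lost.

In particular, the usual nonparametric rate $n^{-2b/(2b+1)}$ requires $\Delta\ge n^{1/(2b+1)-o(1)}$. This is the order of the degrees of freedom that govern column sampling in [Bac13].

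## 4 Proofs of Theorems 1 and 2

We rely on two standard results. Here $\mathbb D^{1,2}$ is the Gaussian Sobolev space of square-integrable functions with square-integrable gradient.

**Proposition 4.1** (Gaussian integration by parts; [Nua06, Proposition 1.3.1]). *Let $g$ be a standard Gaussian vector and $V$ a vector field in $\mathbb D^{1,2}$. Put $\delta(V)=\langle g,V\rangle-\operatorname{div}V$. Then $\mathbb E[\delta(V)H]=\mathbb E\langle V,\nabla H\rangle$ for all $H\in\mathbb D^{1,2}$, and*

$$\mathbb E\,\delta(V)^2\le\mathbb E\|V\|^2+\mathbb E\|\nabla V\|_F^2 .$$

**Proposition 4.2** (Halko, Martinsson, Tropp [HMT11, Proposition 10.4]). *Let $G$ be a $d\times(d+l)$ standard Gaussian matrix with $l\ge4$. For $t\ge1$,*

$$\mathbb P\big\{\|G^+\|\ge te\sqrt{d+l}/(l+1)\big\}\le t^{-l}.$$

The next two lemmas are proved in the appendices. Both assume Assumption A and that all degrees are at most $(1+o(1))\Delta$, with $1\ll\Delta\ll r$.

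**Lemma 4.3.** *Fix $k$, and suppose that $|\mathcal P_t|\asymp m\Delta^t$ for $t\le k$. Then $\mathbb E[f_t\mid x_0]=\langle\Sigma^{t+1}\theta,x_0\rangle$ and, uniformly in the coefficients,*

$$\mathbb E\operatorname{Var}(\hat f\mid x_0)=(1+o(1))\sum_{t\le k}c_t^2\,\frac{s^2\tau^{t+1}}{|\mathcal P_t|}.$$

**Lemma 4.4.** *Fix $k\ge0$, and suppose that $\rho_k\to\rho<\infty$. Let $h$ be continuous on $[0,1]$ with $\int hz^\ell\,d\mu=0$ for $1\le\ell\le k$. Put $\gamma=\int hz^{k+1}d\mu$. Then, uniformly over predictors $f$,*

$$\big|\mathbb E[\langle h(\Sigma)\theta,x_0\rangle f]\big|\le\sqrt\rho\,|\gamma|\,\big(\mathbb E\operatorname{Var}(f\mid x_0)\big)^{1/2}+o(1)\,(\mathbb Ef^2)^{1/2}.$$

**Proof of Theorem 1.** Let $R_k^*$ denote (4) restricted to $c_t=0$ for $t>k$.

*Upper bound.* There are $(1+o(1))m\Delta^t$ self-avoiding walks of length $t$ starting in $T$. Under a random coloring, each repeats a color with probability at most $\binom{t+1}2/J$. For $J$ large in terms of $k$ and $\epsilon$, Markov's inequality shows that most colorings have $|\mathcal P_t|\ge(1-\epsilon)m\Delta^t$ for all $t\le k$. By Lemma 4.3, the predictor (3) with the best coefficients has risk at most $(1+o(1))R^*_k/(1-\epsilon)$. Since $R_k^*\le1$,

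$$R_{\rm opt}\le R^*_k+o(1)\qquad\text{for every fixed }k. \tag{5}$$

Polynomials without a constant term are dense in $L^2(\mu)$. Choose $k_\epsilon$ so that one of degree at most $k_\epsilon+1$ approximates $\varphi$ with squared error at most $\epsilon$. Then $R^*_{k_\epsilon}\le\epsilon+o(1)$ whenever $\rho_{k_\epsilon}\to\infty$.

It suffices to work along a subsequence on which every $\rho_t$ converges in $[0,\infty]$. If all the limits are infinite, then $R^*$ and $R_{\rm opt}$ both tend to zero. Otherwise, let $k$ be the first index with a finite limit $\rho$.

Now $\sum_{t>k}\rho_t\to0$. By Cauchy–Schwarz, any sequence with objective at most 2 in (4) has $\sum_{t>k}|c_t|=o(1)$. Hence

$$R_k^*\le R^*+o(1). \tag{6}$$

In every case $R^*_{k_\epsilon}\le R^*+\epsilon+o(1)$. This proves the upper bound and, after rescaling $\epsilon$, the claim about (3).

*Lower bound.* In $L^2(\mu)$, let $\varphi^\perp$ and $\zeta$ be the components of $\varphi$ and $z^{k+1}$ orthogonal to $z,\dots,z^k$. Put

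$$\gamma=\frac{\langle\varphi^\perp,\zeta\rangle}{1+\rho\|\zeta\|^2},\qquad h=\varphi^\perp-\rho\gamma\zeta .$$

Then $h=\varphi-\sum_{t\le k}c_tz^{t+1}$ for fixed coefficients with $c_k=\rho\gamma$. Also $h$ is orthogonal to $z,\dots,z^k$, and $\langle h,z^{k+1}\rangle=\gamma$. Therefore

$$R_\infty:=\langle h,\varphi\rangle=\|h\|^2+\rho\gamma^2 .$$

Substituting these coefficients in (4) gives $R^*\le R_\infty+o(1)$.

Let $f$ have risk $R$. We may assume $R\le1$, so that $\mathbb Ef^2\le4$. Write $R=R_1+R_2$, where $R_1$ is the risk of $\mathbb E[f\mid x_0]$ and $R_2=\mathbb E\operatorname{Var}(f\mid x_0)$.

The variable $Z=\langle h(\Sigma)\theta,x_0\rangle$ satisfies $\mathbb EZ^2\to\|h\|^2$ and $\mathbb E[Z\langle\theta_\lambda,x_0\rangle]\to R_\infty$. By Lemma 4.4 and Cauchy–Schwarz,

$$\begin{aligned}R_\infty&=\mathbb E\big[Z(\langle\theta_\lambda,x_0\rangle-\mathbb E[f\mid x_0])\big]+\mathbb E[Zf]+o(1)\\&\le\|h\|\sqrt{R_1}+\sqrt\rho\,|\gamma|\sqrt{R_2}+o(1)\le\sqrt{R_\infty R}+o(1).\end{aligned}$$

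Thus $R\ge R_\infty-o(1)\ge R^*-o(1)$. ∎

**Proof of Theorem 2.** *Upper bound.* If $k=1$, no sparsification is needed. Otherwise define $p'$ by $1-(1-p')^{2(k-1)}=p$, so that $p'\ge p/2k$. For each observed pair, draw $2(k-1)$ Bernoulli$(p')$ indicators conditioned on not all being zero. Give every unobserved pair zero indicators. This simulates $K_1,\dots,K_{k-1}$.

Write $A=K/n$, $A_t=K_t/n$ and $\omega=r/(np')$. Let $q$ attain $e_k$, and put $\tilde u=n\hat u$. Since $\mathbb E\tilde u=q(A)y$, diagonalizing $A$ gives

$$\mathbb EL(\hat u)-\mathrm{Opt}\le e_k\|y\|^2+(1+\lambda)\,\mathbb E\|\tilde u-\mathbb E\tilde u\|_A^2 .$$

We have $v_t-A^ty=\sum_{j=1}^tA^{t-j}(A_j-A)v_{j-1}$, a sum of martingale differences. Given the past, $(A_j-A)v_{j-1}$ has independent centered coordinates. Since $(A^\ell)_{ii}\le A_{ii}\le r/n$ for all $\ell\ge1$, their total variance is at most $\omega\|v_{j-1}\|^2$. Hence $\mathbb E\|v_j\|^2\le(1+\omega)^j\|y\|^2$. Using the diagonal bound once more,

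$$\mathbb E\|v_t-A^ty\|_A^2\le\frac rn\sum_{j=1}^t\omega\,\mathbb E\|v_{j-1}\|^2\le\frac rn(1+\omega)^t\|y\|^2 .$$

For $t\le k-1$ this is $o(\|y\|^2)$, uniformly over $\mathcal K$.

*Lower bound.* For a probability measure $\mu$ put

$$e(\mu)=\min_{\deg q<k}\int\varphi(z)\big(1-(z+\lambda)q(z)\big)^2d\mu .$$

On a finite grid in $(z_*,1)$, the minimax theorem identifies $\max_\mu e(\mu)$ with the analogue of $e_k$ for that grid. As the grid increases to a dense set, the minimizing polynomials stay bounded, so these values tend to $e_k$. It therefore suffices to prove the lower bound $e(\mu)$ for a fixed $\mu$ on a finite grid.

Let $q$ attain $e(\mu)$ and put $h=1-(z+\lambda)q$. The normal equations say that $h$ is orthogonal to $z,\dots,z^k$. Consequently

$$e(\mu)=\int\varphi h^2d\mu=\int\varphi h\,d\mu .$$

Generate data as in Assumption A with $\sigma=0$ and $T=[n]$. Give the grid points nearly equal multiplicities in $\Sigma$, and spread $\beta$ evenly within each eigenspace according to $\mu$. The hypotheses imply $r\ll n\le r^{k+1}$ for large $r$.

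Let $X$ be the training data matrix and $\hat\Sigma=X^\top X/n$. There is an event $\mathcal E$ of probability $1-o(1)$, determined by $X$, on which $\|\hat\Sigma-\Sigma\|=o(1)$ and $K\in\mathcal K$.

Suppose that an algorithm has worst-case ratio $e\le1$, and put $w=X^\top\hat u$. Then $L(\hat u)/n=\|w-\theta\|_{\hat\Sigma}^2+\lambda\|w\|^2$. On $\mathcal E$, the minimizer of this quadratic is $\theta_\lambda+o(1)$, and $\|y\|^2=(1+o(1))n$. Hence

$$\mathbb E\big[1_{\mathcal E}\|w-\theta_\lambda\|_{\Sigma+\lambda I}^2\big]\le e+o(1). \tag{7}$$

Let $f$ be $\langle w,x_0\rangle=\sum_i\hat u_iK_{0i}$ clipped to $[-M,M]$. With probability $1-o(1)$, all degrees of $\Omega$ are $(1+o(1))\Delta$. Condition on $\Omega$ and on the algorithm's random seed, and apply Lemma 4.4 with $\rho=0$. This gives $\mathbb E[\langle h(\Sigma)\theta,x_0\rangle f]\to0$.

The expectation of $\langle h(\Sigma)\theta,x_0\rangle f$ over $x_0$ alone equals

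$$\langle h(\Sigma)\theta,\Sigma w\rangle\;\mathbb P_{x_0}\{|\langle w,x_0\rangle|\le M\}.$$

This quantity is $O(M)$, and the probability in it is at least $1-\|w\|_\Sigma/M$. By (7), we obtain $|\mathbb E[1_{\mathcal E}\langle h(\Sigma)\theta,\Sigma w\rangle]|\le O(1/M)+o(1)$. Since $M$ is arbitrary, this expectation tends to zero.

Finally $\langle h(\Sigma)\theta,\Sigma\theta_\lambda\rangle=e(\mu)$. By Cauchy–Schwarz and (7),

$$e(\mu)=\mathbb E\big[1_{\mathcal E}\langle h(\Sigma)\theta,\Sigma(\theta_\lambda-w)\rangle\big]+o(1)\le\sqrt{e(\mu)\,e}+o(1).$$

Thus $e\ge e(\mu)-o(1)$. ∎

## 5 Future work

Three questions remain open.

**Proportional degrees** When $\Delta$ is a constant fraction of $r$, walks of different lengths interact. The limiting risk between this regime and exact completion is unknown to us.

**Adaptive patterns** Does the staircase persist if the algorithm chooses its entries adaptively, subject to at most $\Delta$ evaluations per point?

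**Other designs** The walk expansion in Appendix B uses Gaussian data. It would be useful to know which other distributions obey (4), and which allow nonlinear predictors to do better.

## A Proof of Lemma 4.3

In both appendices we write $x_i=\Sigma^{1/2}g_i$ with $g_i$ standard Gaussian. Thus $K_{ij}=\langle g_i,\Sigma g_j\rangle$ and $y_i=\langle\beta,g_i\rangle+\sigma\varepsilon_i$.

Let $Z_P$ be the summand in (3) for a path $P\in\mathcal P_t$. Its vertices are distinct, so $\mathbb E[Z_P\mid g_0]=\langle\Sigma^{t+1}\beta,g_0\rangle$. This proves the first claim.

Take $P\in\mathcal P_t$ and $P'\in\mathcal P_{t'}$ with $t\le t'$. If they share no training vertex, then $Z_P$ and $Z_{P'}$ are independent given $g_0$. Suppose that they share $j\ge1$ training vertices.

Wick's formula writes $\mathbb EZ_PZ_{P'}$ as a sum over $3^j$ pairings, three at each shared vertex. Each pairing splits the kernel factors into closed loops and one chain joining the two labels.

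- A loop has $\ell\ge2$ factors and contributes $\operatorname{tr}\Sigma^\ell\le\tau$.
- A chain with $\ell\ge1$ factors contributes $\langle\beta,\Sigma^\ell\beta\rangle\le1$.
- An empty chain contributes $s^2$, once the label noise is included.

The pairing that follows each path has no loops. Changing the pairing at one vertex adds at most one loop. Hence $\mathbb EZ_PZ_{P'}=O(\tau^j)$.

Given $P$, there are $O(\Delta^{t'+1-j})$ such paths $P'$. Indeed, the shared vertices can be placed in $O(1)$ ways, and each remaining vertex can then be chosen as a neighbor of one already placed.

Let $t=t'$. For a given $P$, the paths with $j\le t$ contribute $O(\Delta\tau^t)$ in total. For $j=t+1$, a pairing has $t+1$ loops only if all $2t+2$ kernel factors lie in loops of length two. This forces $P'=P$ and determines the pairing, whose value is $s^2\tau^{t+1}$. All other pairings contribute $O(\tau^t)$. Therefore

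$$\mathbb E\operatorname{Var}(f_t\mid x_0)=(1+o(1))\,s^2\tau^{t+1}/|\mathcal P_t| .$$

For $t<t'$ we have $j\le t+1$. The expected conditional covariance of $f_t$ and $f_{t'}$ is then $O(1/\rho_t)=o\big((\rho_t\rho_{t'})^{-1/2}\big)$. So the normalized covariance matrix tends to the identity, which proves the lemma. ∎

## B Proof of Lemma 4.4

By density in $L^2$, we may assume that $f$ is a smooth, compactly supported function of the observed values. Write $\mathbb E_0$ and $\operatorname{Var}_0$ for expectation and variance given $g_0$, and put $F(g_0)=\mathbb E_0f$. We will bound the derivative of $F$ in a direction close to $h(\Sigma)\beta$.

If $\mu$ has at most $k$ support points, then $z,\dots,z^k$ span $L^2(\mu)$. In that case $\|h(\Sigma)\beta\|\to0$, and the lemma follows from Cauchy–Schwarz.

Otherwise these monomials are linearly independent. Let $U$ project onto the orthogonal complement of $\Sigma\beta,\dots,\Sigma^k\beta$, and put $v_*=Uh(\Sigma)\beta$. The Gram matrix of these $k$ vectors has an invertible limit, and their inner products with $h(\Sigma)\beta$ tend to zero. Hence $\|v_*-h(\Sigma)\beta\|\to0$.

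Fix an integer $B\ge k+3$. Implicit constants below may depend on $B$. Partition the $r$ coordinates into $B$ blocks. Let $\Sigma_b$ and $\beta_b$ denote $\Sigma$ and $\beta$ with the coordinates outside block $b$ set to zero. Choose the partition so that

$$\operatorname{tr}\Sigma_b^2=(1+o(1))\tau/B,\qquad\|\beta_b\|^2=1/B+o(1). \tag{8}$$

A random partition has this property with probability tending to one, by Chebyshev's inequality and Assumption A.

### Step 1: Choosing the direction

Let $p_1,\dots,p_d$ be polynomials in $\operatorname{span}\{z,\dots,z^{k+2}\}$ that form an orthonormal basis of its image in $L^2(\nu)$. Each of $\Sigma,\dots,\Sigma^{k+2}$ is a linear combination of the $p_i(\Sigma)$. When $\nu$ has finite support, this uses item 3 of Assumption A.

Let $\mathcal G$ be the set of $g\in\mathbb R^r$ satisfying the following boundedly many conditions:

- $|\langle g,Cg\rangle-\operatorname{tr}C|\le r^{3/4}$ for $C=I$, $C=\Sigma_b^2$ and $C=p_i(\Sigma)Up_j(\Sigma)$;
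- $|\langle w,g\rangle|\le r^{1/4}$ for $w=\Sigma\beta_b$ and $w=p_i(\Sigma)v_*$.

By Chebyshev's inequality, $\mathbb P\{g_0\in\mathcal G\}\to1$. Call $g$ *typical* if it lies within distance 1 of $\mathcal G$. For large $r$, typical points satisfy the same inequalities with the right sides doubled. All estimates below are uniform over typical points.

Put $M=r^{-1/2}[p_1(\Sigma)g,\dots,p_d(\Sigma)g]$. For typical $g$ we have $\|M\|=O(1)$, $M^\top UM=I+o(1)$ and $\|M^\top v_*\|=O(r^{-1/4})$. Define

$$\alpha(g)=(M^\top UM)^{-1}M^\top v_*,\qquad v(g)=v_*-UM\alpha(g).$$

Then $Uv=v$ and $M^\top v=0$. Therefore

$$\langle v,\Sigma^\ell\beta\rangle=0\quad(1\le\ell\le k),\qquad\langle v,\Sigma^\ell g\rangle=0\quad(1\le\ell\le k+2). \tag{9}$$

Also $\|v-v_*\|=O(r^{-1/4})$, so $\langle v,\Sigma^{k+1}\beta\rangle=\gamma+o(1)$.

The entries of $M^\top UM$ and $M^\top v_*$ have gradients of norm $O(r^{-1/2})$. Hence so do the entries of $\alpha$, and

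$$\|\nabla v\|_F\le r^{-1/2}\sum_i|\alpha_i|\,\|p_i(\Sigma)\|_F+\|M\|\,\|\nabla\alpha\|_F=O(r^{-1/4}).$$

Let $\chi(g)=(1-\operatorname{dist}(g,\mathcal G))_+$. Its gradient has norm at most 1 and vanishes almost everywhere on $\mathcal G$. Thus $\chi v-v_*\to0$ in $\mathbb D^{1,2}$. Since $\delta(v_*)=\langle v_*,g_0\rangle$, Proposition 4.1 gives

$$\big|\mathbb E[\langle h(\Sigma)\theta,x_0\rangle f]\big|\le\mathbb E\big[\chi\,|\langle v,\nabla F\rangle|\big]+o(1)(\mathbb Ef^2)^{1/2}. \tag{10}$$

From now on, fix a typical $g_0$ and write $v=v(g_0)$.

### Step 2: An exact expansion over walks

Define the following operators on functions of the observations:

$$\partial_i^y=\frac{\partial}{\partial y_i},\qquad\partial^0_i=\frac\partial{\partial K_{0i}},\qquad D_{ij}=\frac\partial{\partial K_{ij}}\ \ (\{i,j\}\in\Omega),\qquad D_{ii}=2\frac\partial{\partial K_{ii}} .$$

Here $\partial_i^0f=0$ for $i\notin T$. Let $N[i]$ consist of $i$ and its neighbors in $\Omega$.

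Let $w$ be a fixed vector, and let $H$ be $f$ or one of its derivatives. Integration by parts in $g_i$ gives

$$\mathbb E_0[\langle w,g_i\rangle H]=\langle w,\beta\rangle\,\mathbb E_0\partial_i^yH+\langle w,\Sigma g_0\rangle\,\mathbb E_0\partial_i^0H+\sum_{j\in N[i]}\mathbb E_0[\langle\Sigma w,g_j\rangle D_{ij}H]. \tag{11}$$

By (9), the derivative of $K_{00}$ along $v$ vanishes. Hence

$$\langle v,\nabla F\rangle=\sum_{i\in T}\mathbb E_0[\langle\Sigma v,g_i\rangle\,\partial_i^0f].$$

Apply (11) successively with $w=\Sigma v,\dots,\Sigma^{k+1}v$. By (9), the second term of (11) always vanishes, and the first survives only in the last application.

Let $\mathcal W_t$ be the set of sequences $P=(i_0,\dots,i_t)$ with $i_0\in T$ and $i_{\ell+1}\in N[i_\ell]$. Put $D_P=\partial^0_{i_0}D_{i_0i_1}\cdots D_{i_{t-1}i_t}$. We have shown that

$$\langle v,\nabla F\rangle=\langle v,\Sigma^{k+1}\beta\rangle\sum_{P\in\mathcal W_k}\mathbb E_0\big[D_P\partial^y_{i_k}f\big]+\sum_{P\in\mathcal W_{k+1}}\mathbb E_0\big[\langle\Sigma^{k+2}v,g_{i_{k+1}}\rangle D_Pf\big]. \tag{12}$$

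Both sums involve derivatives of order $k+2$. It remains to bound them using only the variance of $f$.

### Step 3: Removing one derivative

Let $O$ be the vector with coordinates

$$\frac{y_i}s,\quad\frac{K_{0i}}{\sqrt\tau},\quad\frac{K_{ii}}{\sqrt{2\tau}}\quad(i\in[n]),\qquad\frac{K_{ij}}{\sqrt\tau}\quad(\{i,j\}\in\Omega).$$

Given $g_0$, the predictor is a function of $O$. Write $\varepsilon_i=B^{-1/2}\sum_b\varepsilon_i^b$ with independent standard normal $\varepsilon_i^b$. Define $O^b$ by replacing $\Sigma,\beta,\varepsilon_i$ with $\Sigma_b,\beta_b,\varepsilon^b_i/\sqrt B$ in the numerators above. Then $O=\sum_bO^b$, and the summands are independent given $g_0$.

**Claim.** *For each $b$ there is a centered random vector $\psi^b$, depending only on the variables of block $b$, such that*

$$\mathbb E_0\nabla H(O^b)=\mathbb E_0[\psi^bH(O^b)],\qquad\mathbb E_0[\psi^b(\psi^b)^\top]\preceq(1+o(1))B\,I, \tag{13}$$

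*for every smooth, compactly supported $H$.*

*Proof.* The variables of vertex $i$ in block $b$ are the block coordinates of $g_i$ together with $\varepsilon_i^b$. In that space define

$$w_y=(\sqrt B\beta_b,\ \sigma)/s,\qquad w_j=\sqrt{B/\tau}\,(\Sigma_bg_j,\ 0)\quad(0\le j\le n).$$

Consider the coordinates of $\sqrt BO^b$ corresponding to $y_i$, $K_{0i}$, $K_{ii}$ and $K_{ij}$. Their gradients in the variables of vertex $i$ are $w_y$, $w_0$, $\sqrt2w_i$ and $w_j$, respectively.

Let $A_i$ have rows $w_y$, $w_0$ and $(w_j)_{j\in N[i]}$, and put $S_i=(A_iA_i^\top)^{-1}$. We first show that, uniformly in $i$,

$$\mathbb E_0\|S_i-I\|^2\to0. \tag{14}$$

The two deterministic rows are asymptotically orthonormal, by (8) and typicality. The other $o(r)$ rows are independent Gaussian vectors whose covariance has trace $1+o(1)$ and norm $O(1/r)$. Their Gram matrix tends to $I$ in operator norm in probability, by Bernstein's inequality and a net of the sphere. Their inner products with the deterministic rows have expected sum of squares $O(\Delta/r)$. So $\|S_i-I\|\to0$ in probability.

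For uniform integrability, note that by (8) at least $cr$ coordinates of the block have $z_a\ge c$, for some constant $c>0$. Let $E$ be the space of vectors supported on those coordinates and orthogonal to $w_y,w_0$. Let $G$ be the restriction of the random rows to $E$. These restricted rows have covariance at least $(c'/r)I_E$ for a constant $c'>0$, and $\dim E\ge cr-2$. By Proposition 4.2, every fixed moment of $\|G^+\|$ is bounded for large $r$.

We obtain a right inverse of $A_i$ by solving the two deterministic equations first and then correcting within $E$. It follows that

$$\|S_i\|^{1/2}=\|A_i^+\|=O\big((1+\|G^+\|)(1+\|A_i\|)\big).$$

The right side has bounded moments of every fixed order. This proves (14).

Now fix a vector $\xi$ indexed like $O$. Let $\xi^{(i)}$, indexed by the rows of $A_i$, have entries $\xi_{y_i}$, $\xi_{0i}$, $\xi_{ii}/\sqrt2$, and $\xi_{ij}/2$ for each neighbor $j$. Define a vector field $V$ whose component at vertex $i$ is

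$$V_i=A_i^\top S_i\,\xi^{(i)}.$$

Since $A_iV_i=\xi^{(i)}$, the derivative of $\sqrt BO^b$ along $V$ is exactly $\xi$. Each edge receives half of its value from each endpoint. Also $\|V_i\|^2=\langle\xi^{(i)},S_i\xi^{(i)}\rangle$.

The differential of $V_i$ is a sum of two orthogonal terms:

$$dV_i=(I-A_i^\top S_iA_i)\,dA_i^\top S_i\xi^{(i)}-A_i^\top S_i\,dA_i\,V_i .$$

For $j\in N[i]$ and a coordinate $a$ in the block, $\partial A_i/\partial g_{ja}=\sqrt{B/\tau}\,z_a\,e_je_a^\top$. Let $\Pi_i$ be the restriction to the rows in $N[i]$. Summing over $j$ and $a$,

$$\|\nabla V_i\|_F^2\le\frac{B\operatorname{tr}\Sigma_b^2}\tau\,\|\Pi_iS_i\xi^{(i)}\|^2+\frac{B\,|N[i]|}\tau\,\|S_i\|^2\|\xi^{(i)}\|^2 .$$

To check that $V\in\mathbb D^{1,2}$, replace $S_i$ by $(A_iA_i^\top+\eta I)^{-1}$ and let $\eta\downarrow0$. The moment bounds on $\|S_i\|$ give dominated convergence of the field and its gradient.

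By (8), (14) and $\Delta=o(\tau)$,

$$\mathbb E_0\|V\|^2+\mathbb E_0\|\nabla V\|_F^2\le(1+o(1))\sum_i\big(\|\xi^{(i)}\|^2+\|\Pi_i\xi^{(i)}\|^2\big)=(1+o(1))\|\xi\|^2 .$$

In the last equality, each edge contributes $\xi_{ij}^2/4$ four times, each diagonal coordinate contributes $\xi_{ii}^2/2$ twice, and each remaining coordinate contributes its square once.

The field $V$ is linear in $\xi$, so we may define $\psi^b$ by $\langle\xi,\psi^b\rangle=\sqrt B\,\delta(V)$. Proposition 4.1 shows that $\psi^b$ is centered and satisfies (13). ∎

### Step 4: Removing several derivatives

Put $j=k+2$, and let $\nabla^jf$ be the tensor of $j$-th derivatives with respect to $O$. Let $Q$ be a deterministic symmetric tensor of order $j$. For a set $\mathcal S$ of $j$ blocks, put

$$Z_{\mathcal S}=\Big\langle Q,\bigotimes_{b\in\mathcal S}\psi^b\Big\rangle .$$

Apply (13) once in each block of $\mathcal S$, holding the other blocks fixed. This gives $\mathbb E_0\langle Q,\nabla^jf\rangle=\mathbb E_0[Z_{\mathcal S}f]$.

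By independence, $Z_{\mathcal S}$ is centered and $\mathbb E_0Z_{\mathcal S}^2\le(1+o(1))B^j\|Q\|^2$, where $\|Q\|$ is the Euclidean norm. The variables for distinct sets are uncorrelated, because some centered $\psi^b$ occurs in only one of them. Averaging over all $\binom Bj$ sets and applying Cauchy–Schwarz,

$$\big|\mathbb E_0\langle Q,\nabla^jf\rangle\big|^2\le(\kappa_B+o(1))\,j!\,\|Q\|^2\operatorname{Var}_0f,\qquad\kappa_B=\frac{B^j}{j!\binom Bj}. \tag{15}$$

Note that $\kappa_B\to1$ as $B\to\infty$.

Next let $Q$ be any tensor of order $j$ whose entries are linear in $g_1,\dots,g_n$. Split it by blocks as $Q=\sum_bQ^b$, so that $\sum_b\mathbb E_0\|Q^b\|^2=\mathbb E_0\|Q\|^2$. For each $Q^b$, apply (13) in $j$ blocks other than $b$. This is possible because $B>j$. By independence,

$$\big|\mathbb E_0\langle Q,\nabla^jf\rangle\big|^2=O\big(\mathbb E_0\|Q\|^2\big)\operatorname{Var}_0f. \tag{16}$$

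### Step 5: Conclusion

In the coordinates $O$, the first sum in (12) carries a factor $s^{-1}\tau^{-(k+1)/2}$. A self-avoiding walk involves $j$ distinct coordinates, and this set of coordinates determines the walk. So the symmetrized tensor $Q$ of the self-avoiding walks has $j!\|Q\|^2$ equal to their number, which is at most $(1+o(1))m\Delta^k$.

The other walks number $O(m\Delta^{k-1})$. They have bounded weights and distinct ordered tuples of coordinates, so their tensor has squared norm $o(m\Delta^k)$. By (15), the first sum is at most

$$\big(\sqrt{\kappa_B\rho}+o(1)\big)(\operatorname{Var}_0f)^{1/2}$$

in absolute value.

The second sum in (12) carries a factor $\tau^{-(k+2)/2}$. Its tensor has $O(m\Delta^{k+1})$ nonzero entries, each linear in the $g_i$ with bounded variance. By (16), its square is $O(\rho_{k+1})\operatorname{Var}_0f$, and $\rho_{k+1}=\rho_k\Delta/\tau\to0$.

Therefore, for every typical $g_0$,

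$$|\langle v,\nabla F\rangle|\le\big(\sqrt{\kappa_B\rho}\,|\gamma|+o(1)\big)(\operatorname{Var}_0f)^{1/2}.$$

Substitute this into (10) and apply Jensen's inequality. Letting $r\to\infty$ and then $B\to\infty$ proves the lemma. ∎
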